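# Limits of Learning to Sample Fibers with Independent Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much learning can speed up the lattice-basis samplers used in exact goodness-of-fit testing. In the actor-critic sampler of Gvozdanović and Petrović, a policy looks at the current table and proposes an integer combination of basis vectors. We bound the performance of every such policy that draws its coefficients independently, when the walk must stay in the fiber.

We construct fibers of three-way tables, with $N$ points and description size polylogarithmic in $N$, on which approximately uniform sampling takes at least $N/(110\log^4N)$ proposals in every lattice basis. With unrestricted coefficients, $N$ proposals suffice on any fiber. With $r$ redundant moves, for $r$ from $\log^4N$ to any fixed higher power of $\log N$, the construction gives optimal time $\Theta(N/r)$. One shared random bit per step brings the time down to $\log N$. We also prove an exponential lower bound for typical data in a random-design logistic regression with many covariates and moderate success probabilities, when the basis is chosen before the responses are seen. No complexity assumption is used.

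## 1 Introduction

An exact goodness-of-fit test compares a data table $u\in\mathbb Z^d_{\ge0}$ with the other tables that have the same sufficient statistics. For a log-linear model with design matrix $M$, these tables form the *fiber*
$$\mathcal F=\{x\in\mathbb Z^d_{\ge0}:Mx=Mu\}.$$
The conditional volume test [9] needs a uniform sample from $\mathcal F$. A Markov basis gives an irreducible walk on the fiber [10], but is often too expensive to compute.

Gvozdanović and Petrović [15] use a lattice basis instead. A neural network maps the current table to the mean and variance of a Gaussian, and a rounded draw from it supplies the coefficients of the next move. They give a convergence theorem for the training procedure, and experiments suggesting that any lattice basis will do. They do not bound the time that the trained policy needs to produce a sample.

We read their policy, as is standard for this architecture, as having one mean and one variance per coefficient. The coefficients are then independent given the current table, and we call any policy with this property *factorized*. This leads to the following question.

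**Problem.** *Suppose that the basis, the factorized policy and the acceptance rule are all chosen optimally for a fiber with $N$ points. How many proposals are needed for one approximately uniform table?*

In the worst case, the answer is close to the cost of listing the fiber. The results are arranged as follows, with all logarithms in base 2.

- In §2 we define the optimal sampling time $\tau_r$ when $r$ moves beyond a lattice basis are allowed. Every fiber has $\tau_0<N$ and $\tau_r\le N/r+8$.
- In §3 we construct fibers of the no-three-way interaction model whose size and entries are polynomial in $n$, with $N=n^{3n}$.
- In §4 we prove that these fibers have $\tau_r\ge N/(110(n^4+r))$ for $r\le n^\kappa$, where $\kappa$ is any constant fixed in advance. A Metropolis–Hastings chain with factorized proposals does worse: from almost every start, it sees at most two tables in $2^{n^2/2}$ steps with high probability.
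- In §5 we give two further families. The first has $c$ basis vectors and $\log\tau_r=\Theta(c/\log(2+r/c))$ for $r\le2^{c/\log c}$. The second consists of typical data from logistic regression, with the moves fixed before the responses are observed.

The proofs are in the appendices.

**Interpretation of results.** The lower bounds allow an arbitrary function from tables to product distributions. They therefore hold for every network size, reward function, coefficient range and training time. They do not contradict the convergence theorem of [15], which concerns expected reward. They apply to whichever factorized policy the training reaches.

**Practical considerations.** The fibers of §3 are easy to sample. A policy that tosses one coin to choose between two moves is exactly uniform after $\log N$ steps, in any lattice basis. The obstruction is thus the independence of the coefficients, which a mixture output layer would remove. Appendix G describes the limits of our claims.

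**Related literature.** Diaconis and Sturmfels [10] reported poor results with random combinations of lattice basis vectors. Hara, Aoki and Takemura [16] found the method practical for three-way tables and logistic regression, and suggested adding redundant moves. The RUMBA sampler [2] adapts the laws of independent coefficients as it runs. Coons and Zucal [7] have since applied the sampler of [15] to network fibers. In the different setting of parallel sampling, Li, Jin and Wei [17] show that randomized schedules can beat all deterministic ones.

### 1.1 Historical context for the construction

Several of our tools come from theoretical computer science. Reading random tables at the neighbors of a vertex in an expander is Siegel's method for building highly independent hash functions [20]. We use the expander of Guruswami, Umans and Vadhan [14], in the linear form noted by Cheraghchi [6]. Sets that are not sparse in any small dictionary are studied as *sumset evasive sets* in connection with data structures and matrix rigidity [11]. We obtain a robust version of this property by counting zero patterns [19].

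The passage to three-way tables is a variant of the universality construction of De Loera and Onn [8]. Lemma 2.1 is an inequality of Littlewood–Offord type, proved by symmetrization; see [13] for other target sets. Codes of large distance are a familiar obstruction to local updates, for example in [12, §25].

### 1.2 State of the art for lower bounds

Particular lattice bases are known to disconnect fibers or give unreliable tests [1]. Windisch [21] showed that a fixed Markov basis does not mix rapidly as a polytope is dilated, and proposed adapting the moves to the fiber as a remedy. Bezáková et al. [4] gave exponential lower bounds for a specific sequential importance sampler, but a learned proposal has recently been reported to do well on their examples [5].

These results fix the moves or the proposal. Hardness results derived from universality [8] are conditional, concern only efficient policies, and say nothing about fibers that are easy to sample. We know of no earlier lower bound for fiber sampling that holds over all lattice bases and all state-dependent factorized policies.

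## 2 The sampling model

### Fibers and moves

All fibers are finite, and $N=|\mathcal F|$. A *move system* is a list $L=(l_1,\dots,l_m)$ of integer vectors that generates $\ker_{\mathbb Z}M$. Its *redundancy* is $m-\dim\ker M$, so the systems of redundancy zero are the lattice bases. We write $L\alpha=\sum_i\alpha_il_i$.

**Definition 2.1 (Factorized sampler).** A *factorized policy* assigns to each $x\in\mathcal F$ a product distribution $\pi(\cdot\mid x)$ on $\mathbb Z^m$. A *factorized sampler* starts at $S_0=u$. At step $t$ it draws a fresh $\alpha\sim\pi(\cdot\mid S_{t-1})$ and proposes $S_{t-1}+L\alpha$. An acceptance rule then sets $S_t$ equal to the proposal or to $S_{t-1}$. The rule must reject proposals outside $\mathcal F$. Otherwise it is arbitrary, and may be randomized and depend on the entire history.

Coordinatewise rounding, clipping, and masking by a function of the current table all preserve factorization. Redrawing an infeasible move counts as a new step.

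**Definition 2.2 (Optimal sampling time).** Let $\tau(L,u)$ be the least $t$ for which some factorized sampler using $L$ puts the law of $S_t$ within total variation distance $1/4$ of uniform. Let $\tau_r(u)$ be the minimum of $\tau(L,u)$ over all move systems of redundancy at most $r$.

### What a policy can always do

**Proposition 2.1.** *For every fiber and every starting table $u$, we have $\tau_0(u)\le N-1$, and $\tau_r(u)\le N/r+8$ for $r\ge1$.*

The policy uses the extra moves to choose one of $r$ lists of tables, and then walks along that list. Appendix A has the details.

### What independence prevents

A vector is *$w$-sparse* for a list $L$ if it is a real linear combination of at most $w$ members of $L$. A set is *$w$-separated* if no two distinct points of it have a $w$-sparse difference.

**Lemma 2.1.** *Let $G$ be a finite, nonempty, $w$-separated set. Let $Y=x+L\alpha$, where $x$ is fixed and the integer coefficients $\alpha_i$ are independent. Then some $g\in G$ satisfies*
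$$\Pr(Y\in G\setminus\{g\})\le2^{-w/2}.$$

A policy can therefore aim at any one point of a separated set, but it cannot randomize among several. If most of the fiber is separated, the walk is almost deterministic.

**Lemma 2.2.** *If $E\subsetneq\mathcal F$ and $\mathcal F\setminus E$ is $w$-separated for $L$, then for every $u\in\mathcal F$,*
$$\tau(L,u)+1\ \ge\ \frac38\min\Big\{2^{w/2},\ \frac N{|E|+1}\Big\}.$$

Both lemmas are proved in Appendix B.

## 3 A fiber that is hard in every basis

Fix an integer $\kappa\ge4$, and let $n$ be a sufficiently large power of two. Put
$$s=\kappa+1,\qquad q=n^3,\qquad a=s\log q,\qquad c=q(a+1)\le n^4.$$

### 3.1 The code

Let $\mathcal X$ be the set of polynomials of degree less than $n$ over $\mathbb F_q$. It has $N=n^{3n}$ elements. Fix an irreducible polynomial $h$ of degree $n$. For $f\in\mathcal X$ and $y\in\mathbb F_q$, define
$$f_i=f^{\,n^i}\bmod h,\qquad \gamma_y(f)=\big(f_0(y),\dots,f_{s-1}(y)\big).$$
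With these parameters, Theorem 3.3 of [14] states that every $A\subseteq\mathcal X$ with $|A|\le n^s$ satisfies
$$\sum_{y\in\mathbb F_q}|\gamma_y(A)|\ \ge\ \big(q-s(n-1)^2\big)|A|.\tag{1}$$

Identify $\mathbb F_q^s$ additively with $\{0,1\}^a$. The map $f\mapsto(\gamma_y(f))_y$ is $\mathbb F_2$-linear because $n$ is a power of two, and it is injective because $q\ge n$. Its image is thus a binary linear code of length $qa$.

### 3.2 The labels

For each $y$, choose a function $\lambda_y:\{0,1\}^a\to\{0,1\}$. Define
$$\lambda(f)=\big(\lambda_y(\gamma_y(f))\big)_{y\in\mathbb F_q},\qquad C=\Big\{\big((\gamma_y(f))_y,\ \lambda(f)\big):f\in\mathcal X\Big\}\subset\{0,1\}^c.$$

**Lemma 3.1.** *Independent uniformly random functions $\lambda_y$ have the following property with probability $1-o(1)$. For every $m$ with $n^4\le m\le n^s/40$ and every list of $m$ vectors in $\mathbb R^q$, there are no $20m$ disjoint pairs $\{f_i,f_i'\}\subset\mathcal X$ for which all the differences $\lambda(f_i)-\lambda(f_i')$ are $2n^2$-sparse.*

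The proof is in Appendix D. We fix labels with this property.

### 3.3 The table

A *parity check* requires a given set of binary coordinates to have even sum. A *forbidden pattern* excludes one assignment to a given set of coordinates. The set $C$ is defined by at most $qa$ parity checks and $q2^a=n^{3s+3}$ forbidden patterns. For each $y$ and each value of $\gamma_y$, we forbid that value together with the wrong label.

**Lemma 3.2.** *Let a nonempty set $C\subseteq\{0,1\}^c$ be defined by $k$ constraints, each a parity check or a forbidden pattern. Then $C$ is affinely isomorphic to*

*(a) a fiber of a matrix with entries in $\{0,1,2\}$, with $2c+2k$ columns and kernel of dimension $c$;*

*(b) a fiber of the no-three-way interaction model on $I\times J\times3$ tables, with $I,J=O(c(k+1))$ and all entries at most $c$.*

*In both cases the coordinates of $C$ appear among the cells.*

The proof is in Appendix C. The sufficient statistics in (b) are the three two-way margins. We let $\mathcal F_n$ be the fiber that (b) assigns to the set $C$ of §3.2.

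## 4 Sampling time analysis

**Theorem 4.1.** *Fix $\kappa\ge4$ and let $n$ be a sufficiently large power of two. The fiber $\mathcal F_n$ consists of $N=n^{3n}$ tables of format $I\times J\times3$, with $I,J\le n^{O(\kappa)}$ and entries at most $n^4$. For every $u\in\mathcal F_n$ and $0\le r\le n^\kappa$,*
$$\tau_r(u)\ \ge\ \frac{N}{110\,(n^4+r)}.$$
*Consequently,*
$$\frac N{110\log^4N}\le\tau_0(u)<N,\qquad\text{and}\qquad\tau_r(u)=\Theta(N/r)\quad\text{for }n^4\le r\le n^\kappa.$$
*In contrast, every lattice basis admits a policy that is a fair mixture of two point masses at each table and is exactly uniform after $\log N$ steps.*

**Proof intuition.** Each forbidden pattern adds a constraint to the polytope without adding a dimension. The labels can therefore contain far more random bits than a move system has effective parameters. The expansion (1) ensures that any $40(n^4+r)$ tables read almost independent label bits. Counting zero patterns then shows that every move system leaves all but $O(n^4+r)$ tables separated. By Lemma 2.1, the walk follows one deterministic map, except when it jumps to an exceptional table. In $t$ steps it is thus confined to $O((n^4+r)t)$ tables. The full proof is in Appendix D.

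The exchangeable samples in [15] follow the method of Besag and Clifford [3], and an acceptance ratio is used to set the target distribution. For reversible chains the obstruction is stronger.

**Corollary 4.1.** *Fix a move system for $\mathcal F_n$ of redundancy $r\le n^\kappa$, and put $\eta=N2^{-n^2}$.*

*(a) Fix a factorized sampler that is a time-homogeneous Markov chain, reversible for the uniform distribution. For all but $120(n^4+r)$ starting tables $u$, the chain stays in a set of at most two tables for $t$ steps with probability at least $1-t\eta$. For such $u$ and any fixed statistic, the parallel Besag–Clifford test with $t$ steps in total rejects at level $\beta$ with probability at most $2\beta+t\eta$.*

*(b) From all but $80(n^4+r)$ tables, every move to another table needs more than $n^2$ nonzero coefficients.*

Part (a) holds however extreme the statistic is at $u$. Part (b) makes no assumption about the policy. From these tables, a mask that keeps at most $n^2$ coefficients allows no move at all. With a lattice basis, RUMBA finds a second table in $t$ proposals with probability at most $t\eta$, however its rates are updated. These statements are proved in Appendix E.

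## 5 Further examples

In Theorem 4.1 the table is larger than the allowed redundancy, and the data are constructed. The next two results address these points separately. Both are proved in Appendix F.

**(1) Very large move systems.** A linear code gives a fiber that can be sampled by linear algebra over $\mathbb F_2$, but on which redundant moves help only slowly.

**Theorem 5.1.** *For every sufficiently large $c$ divisible by $10$, there is a design matrix with entries in $\{0,1,2\}$, $3c$ columns and kernel of dimension $c$, and a fiber with $2^{c/2}$ points, such that*
$$\log\tau_r(u)=\Theta\Big(\frac c{\log(2+r/c)}\Big)$$
*uniformly over tables $u$ in the fiber and $0\le r\le2^{c/\log c}$.*

Here the best lattice basis needs time exponential in the number of cells. Polynomial time requires $2^{\Omega(c/\log c)}$ moves.

**(2) Typical data.** Consider logistic regression on $\nu$ subjects, with an intercept and covariate matrix $X\in\{0,1\}^{p\times\nu}$. The responses $y\in\{0,1\}^\nu$ form the table $u=(y,\mathbf 1-y)$. Its fiber consists of the response vectors with the same values of $Xy$ and $\sum_iy_i$. The exact conditional distribution is uniform.

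**Theorem 5.2.** *Assume that $(p+1)\log(\nu+1)\le\nu/8$ and $16\le\delta\le\nu$, and that every nonzero $z\in\{0,\pm1\}^\nu$ with $Xz=0$ has at least $\delta$ nonzero entries. Let $y$ follow the model, with all success probabilities in $[1/4,3/4]$. Let $L$ be a system of $m$ moves chosen independently of $y$. With probability at least $1-2^{1-\delta/8}$,*
$$\tau(L,u)+1\ \ge\ \tfrac14\,2^{\delta/(160\log(16m/\delta))}.$$
*In particular, let the entries of $X$ be independent fair bits, with $p=\lfloor\nu/(10\log\nu)\rfloor$, and let $L$ be any lattice basis computed from $X$. Then $\tau(L,u)\ge2^{\Omega(\nu)}$ with probability $1-o(1)$.*

As in [15], the basis is computed from the design, while the policy may be trained on the observed data.

## Appendix A. The universal upper bound

*Proof of Proposition 2.1.* A point mass is a product distribution, so a policy can propose any prescribed table with certainty. For $r=0$, list the fiber starting at $u$, and let each table propose its successor. The rule chooses $j$ uniformly from $\{0,\dots,N-1\}$ and accepts exactly the first $j$ proposals.

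For $r\ge1$, put $k=\min(r,N)$. Split the fiber into $k$ lists with lengths $N_i\in\{\lfloor N/k\rfloor,\lceil N/k\rceil\}$, placing $u$ last in its list. Let $v_i$ be the first table of list $i$, and add the moves $v_i-u$ to a lattice basis. A table that is not last in its list proposes its successor. At $u$, the basis coefficients are zero and the $k$ added coefficients are independent Bernoulli$(1/k)$ variables.

In a first phase, the rule accepts only when exactly one coefficient is nonzero. If it is the $i$th, the rule accepts with probability $N_i/\lceil N/k\rceil\ge1/2$. Each attempt succeeds with probability at least
$$\tfrac12(1-1/k)^{k-1}\ge\frac1{2e},$$
and a success selects list $i$ with probability $N_i/N$. The rule then walks to a uniformly chosen position of that list and rejects everything afterwards.

Conditional on a success in the first eight attempts, the final table is uniform and is reached by time $7+\lceil N/k\rceil\le N/r+8$. Eight failures have probability at most $(1-1/(2e))^8<1/4$. ∎

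## Appendix B. Anti-concentration and confinement

*Proof of Lemma 2.1.* Let $\alpha'$ be an independent copy of $\alpha$, and put $Y'=x+L\alpha'$. We claim that
$$\Pr(Y\in G,\ Y'\in G,\ Y\ne Y')\le2^{-w}.\tag{2}$$

Condition on the unordered pairs $\{\alpha_i,\alpha_i'\}$, and let $D=\{i:\alpha_i\ne\alpha_i'\}$. The coefficients $\alpha_i$ with $i\in D$ are now independent, and each is uniform on two values.

If $\{l_i:i\in D\}$ has rank at most $w$, then $Y-Y'$ is $w$-sparse and the event in (2) is impossible. Otherwise, choose $w$ indices in $D$ whose moves are linearly independent, and condition also on all other $\alpha_i$. Then $Y$ is uniform on $2^w$ distinct points with $w$-sparse differences. At most one of these points lies in $G$, which proves (2).

Now put $p_v=\Pr(Y=v)$ and $\sigma=\sum_{v\in G}p_v$, and let $g$ maximize $p_v$ on $G$. The left side of (2) equals
$$\sum_{v\in G}p_v(\sigma-p_v)\ \ge\ \sigma(\sigma-p_g)\ \ge\ (\sigma-p_g)^2.$$
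Hence $\sigma-p_g\le2^{-w/2}$. ∎

*Proof of Lemma 2.2.* Fix a policy, and apply Lemma 2.1 at each $x\in\mathcal F$ with $G=\mathcal F\setminus E$. This gives a map $\varphi:\mathcal F\to\mathcal F$ such that
$$\Pr\big(\text{the proposal from }x\text{ lies in }\mathcal F\setminus(E\cup\{\varphi(x)\})\big)\le2^{-w/2}.\tag{3}$$
Whatever the acceptance rule, with probability at least $1-t2^{-w/2}$ we have $S_i\in E\cup\{S_{i-1},\varphi(S_{i-1})\}$ for all $i\le t$. On this event, $S_t$ lies in the deterministic set
$$\{\varphi^j(x):x\in E\cup\{u\},\ 0\le j\le t\},$$
which has at most $(|E|+1)(t+1)$ points. Total variation distance at most $1/4$ therefore requires
$$(t+1)\Big(2^{-w/2}+\frac{|E|+1}N\Big)\ge\frac34,$$
and the bound follows. ∎

## Appendix C. From constraints to contingency tables

*Proof of Lemma 3.2(a).* Use nonnegative integer variables $x_i,\bar x_i$ with $x_i+\bar x_i=1$. Give each constraint two slack variables with $\sigma+\bar\sigma=c$. Encode a parity check on a set $H$ by
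$$\sum_{i\in H}x_i+2\sigma=2c,$$
and a forbidden pattern $\epsilon\in\{0,1\}^H$ by
$$\sum_{i\in H:\,\epsilon_i=1}x_i+\sum_{i\in H:\,\epsilon_i=0}\bar x_i+\sigma=|H|-1.$$
These equations determine all other variables as affine functions of $x\in\mathbb R^c$. All variables are nonnegative integers exactly when $x\in C$, and they are then at most $c$. ∎

*Proof of Lemma 3.2(b).* Write the system from (a) as $Mv=b$. Let $k_j\ge1$ be the sum of column $j$ of $M$, and let $K=\sum_jk_j=O(c(k+1))$. Replace $v_j$ by variables $\xi_{j,i},\bar\xi_{j,i}$ for $i\in\mathbb Z/k_j$. Impose equations of three types.

- Type 0: $\xi_{j,i}+\bar\xi_{j,i}=c$.
- Type 1: $\bar\xi_{j,i}+\xi_{j,i+1}=c$.
- Type 2: the equations of $Mv=b$, with each term $M_{\ell j}v_j$ replaced by a sum of $M_{\ell j}$ of the copies $\xi_{j,i}$, using each copy once. We also include $\sum_{j,i}\bar\xi_{j,i}=cK-\sum_\ell b_\ell$.

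Types 0 and 1 force all copies of $v_j$ to agree, and the last equation follows from the others. The nonnegative integer solutions thus correspond affinely to the points of the fiber in (a). Every variable occurs in exactly one equation of each type, with coefficient 1.

Form a table with a row for each variable, a column for each equation, and layers indexed by $\mathbb Z/3$. Prescribe the margins as follows.

- The sum over layers at a row and column is $c$ if the variable occurs in the equation, and $0$ otherwise.
- Each row has sum $c$ in each layer.
- A column of type $\theta$, with $g$ variables and right-hand side $\rho$, has sums $\rho$, $gc-\rho$ and $0$ in layers $\theta$, $\theta+1$ and $\theta+2$.

In a given row, let $z_\theta$ be the layer-$\theta$ entry in the row's column of type $\theta$. The next layer of that column holds $c-z_\theta$. The row's sum in layer $\theta$ is therefore $z_\theta+c-z_{\theta-1}$, which forces $z_0=z_1=z_2$.

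Take this common value as the value of the variable. The column margins then say precisely that the equations hold. Conversely, every solution gives one such table, and its entries lie in $[0,c]$. ∎

## Appendix D. The lower bound: proof of Theorem 4.1

The *zero pattern* of a vector or matrix records which entries vanish. We use Theorem 1.1 of [19]: polynomials of degrees $d_1,\dots,d_R$ in $v$ variables over a field have at most $\binom{v+\sum_id_i}{v}$ zero patterns.

*Proof of Lemma 3.1.* Fix $m$, and put $k=20m$ and $w=2n^2$.

*Step 1: sparse matrices have few zero patterns.* Consider the real $q\times k$ matrices whose columns are all $w$-sparse for some common list of $m$ vectors. There are at most $m^{wk}$ ways to choose which $w$ vectors each column uses.

For a fixed choice, the $qk$ entries are quadratic polynomials in the coordinates of the vectors and the coefficients. For $n\ge160$, the number of variables is
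$$qm+wk=qk\Big(\frac1{20}+\frac2n\Big)\le\frac{qk}{16}.$$
The total number of zero patterns is therefore at most
$$m^{wk}\binom{33qk/16}{qk/16}\le m^{wk}(33e)^{qk/16}\le m^{wk}2^{qk/2}.\tag{4}$$
This collection of patterns does not depend on the labels.

*Step 2: each pattern is unlikely.* Fix $k$ disjoint pairs $\{f_i,f_i'\}$, and let $A$ be their union, so $|A|=2k\le n^s$. The zero pattern of the matrix with columns $\lambda(f_i)-\lambda(f_i')$ is given by the bits
$$\lambda_y(\gamma_y(f_i))\oplus\lambda_y(\gamma_y(f_i')).$$
These are $\mathbb F_2$-linear functions of the random label bits.

For each $y$, form the multigraph on $\gamma_y(A)$ with the $k$ edges $\{\gamma_y(f_i),\gamma_y(f_i')\}$, allowing loops. The rank of the linear functions in row $y$ is the number of vertices minus the number of components. Every component contains an edge, so this rank is at least $|\gamma_y(A)|-k$.

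Different rows use different label bits. By (1), the total rank is at least
$$2k(q-sn^2)-qk=k(q-2sn^2).$$
Any given pattern thus has probability at most $2^{-k(q-2sn^2)}$.

*Step 3: the union bound.* There are at most $N^{2k}$ choices of pairs. By (4), the property fails for this $m$ with probability at most
$$\big(N^2\,m^w\,2^{2sn^2-q/2}\big)^k.$$
We have $\log N=3n\log n$, $w\log m\le2sn^2\log n$ and $q=n^3$. For large $n$, the bound is therefore at most $2^{-qk/4}$. Its sum over $m$ is $o(1)$. ∎

The three-way model has many more basis vectors than $\mathcal F_n$ has dimensions. The next lemma shows that only the redundancy matters.

**Lemma D.1.** *Let $L$ be a list of vectors whose length exceeds its rank by at most $r$, and let $V$ be a real subspace. There is a list $L'$ of at most $\dim V+r$ vectors such that every vector of $V$ that is $w$-sparse for $L$ is also $w$-sparse for $L'$.*

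*Proof.* The real vector space $U=\{\alpha:L\alpha\in V\}$ has dimension at most $\dim V+r$. Choose a set $H$ of coordinates such that the projection $U\to\mathbb R^H$ is an isomorphism, and let $\psi$ be its inverse. Put $l_i'=L\psi(e_i)$ for $i\in H$. If $L\alpha\in V$, then $L\alpha=\sum_{i\in H}\alpha_il_i'$. This representation has no more nonzero coefficients than $\alpha$. ∎

**Lemma D.2.** *For every move system of redundancy at most $r\le n^\kappa$, there is a set $E\subset\mathcal F_n$ with $|E|<40(n^4+r)$ such that $\mathcal F_n\setminus E$ is $2n^2$-separated.*

*Proof.* Let $V$ be the span of the differences of tables in $\mathcal F_n$. By Lemma 3.2, $\dim V\le c\le n^4$. Apply Lemma D.1, project the resulting list onto the $q$ label cells, and pad it with zero vectors to length $m=n^4+r$. For large $n$ we have $m\le n^s/40$.

Join two tables if their difference is $2n^2$-sparse for the move system. Their label vectors then have a $2n^2$-sparse difference for the projected list. By Lemma 3.1, this graph has no matching of size $20m$. Take $E$ to be the vertex set of a maximal matching. ∎

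*Proof of Theorem 4.1.* The size bounds follow from §3.3. Since $2^{n^2}\ge N$, Lemmas 2.2 and D.2 give
$$\tau_r(u)+1\ge\frac{3N}{320(n^4+r)}.$$
This implies the stated bound for large $n$. The two consequences follow from $n\le\log N$ and Proposition 2.1.

For the mixture policy, index the tables by the $\log N$ bits of the coefficients of $f$. Let the table with index $(b_1,\dots,b_{\log N})$ move to the table with index $(b,b_1,\dots,b_{\log N-1})$, where $b$ is a fair bit. This is the usual walk on a de Bruijn graph.

In any lattice basis, each of the two moves has a fixed coefficient vector. After $\log N$ steps the index is uniform. Given the data of the construction, both successors can be computed in time polynomial in $n$, since $f$ is recovered from a table by interpolation. ∎

## Appendix E. Reversible chains and masks

*Proof of Corollary 4.1.* Take $E$ from Lemma D.2.

(a) Let $P$ be the transition matrix, which is symmetric, and let $\varphi$ be the map in (3). Call distinct tables $x,x'$ *neighbors* if $P(x,x')>2^{-n^2}$. By (3),
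$$x,x'\text{ neighbors and }x'\notin E\quad\Longrightarrow\quad x'=\varphi(x).$$

Let $u\notin E\cup\varphi(E)\cup\varphi^2(E)$, which excludes at most $3|E|$ tables. If $x$ is a neighbor of $u$, then $u=\varphi(x)$. Hence $x\notin E\cup\varphi(E)$, and so $x=\varphi(u)$. If $z$ is a neighbor of this $x$, then $x=\varphi(z)$. Hence $z\notin E$, and so $z=\varphi(x)=u$.

The component $K$ of $u$ in the neighbor graph therefore has at most two tables. The chain leaves $K$ with probability at most $\eta$ per step.

The parallel test runs the chain for a fixed number of steps from $u$, and then runs independent chains of the same length from the endpoint. Its $p$-value is the rank of the statistic at $u$ among its values at $u$ and the final tables, divided by the number of these values.

Replace every transition out of $K$ by a holding step. The resulting chain is symmetric on $K$. From a uniform start in $K$, the starting and final tables are exchangeable, so the test rejects with probability at most $\beta$. From $u$, it therefore rejects with probability at most $2\beta$. The original and modified tests can be coupled to agree with probability at least $1-t\eta$.

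(b) A table outside $E$ can have an $n^2$-sparse difference only with itself or a table in $E$. Each table in $E$ has at most one such partner outside $E$, since two partners would differ by a $2n^2$-sparse vector. So at most $2|E|$ tables admit a nonzero $n^2$-sparse feasible move. ∎

In RUMBA, the coefficients are independent given the history, and each is a difference of two independent Poisson variables. Such a difference takes any given nonzero value with probability at most $1/e$, because a Poisson variable takes any given positive value with probability at most $1/e$. In a lattice basis, each target table has a unique coefficient vector. From a nonexceptional table in (b), a proposal thus reaches another table with probability at most $Ne^{-n^2}\le\eta$.

## Appendix F. Proofs for the further examples

**Lemma F.1.** *Let $L$ have $m$ members, let $2\le D\le m$, and put $w=\lfloor D/(10\log(2m/D))\rfloor$.*

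*(a) At most $2^D$ vectors with entries in $\{0,\pm1\}$ are $w$-sparse for $L$.*

*(b) Suppose that $L$ is a move system, $N\ge2^D$, $|E|\le2^{-D}N$, and $\mathcal F\setminus E$ is $w$-separated. Then*
$$\tau(L,u)+1\ge\tfrac14\,2^{D/(20\log(2m/D))}.$$

*Proof.* (a) The case $w=0$ is trivial. A subspace of dimension at most $w$ projects injectively onto some set of at most $w$ coordinates, so it contains at most $3^w$ such vectors; this is Odlyzko's observation [18]. The count is therefore at most $\binom mw3^w\le(9m/w)^w$, which increases with $w$ on $(0,m]$. With $\ell=\log(2m/D)\ge1$, its logarithm is at most
$$\frac D{10\ell}\big(\ell+\log(45\ell)\big)\le D.$$

(b) We have $N/(|E|+1)\ge2^{D-1}\ge2^{w/2}$. Apply Lemma 2.2, and use $\frac38\,2^{-1/2}>\frac14$ to remove the floor. ∎

*Proof of Theorem 5.1.* Choose a binary linear code $C$ of length $c$ and dimension $c/2$ such that $C$ and $C^\perp$ both have minimum distance greater than $c/10$. A uniformly random subspace works for large $c$. Indeed, at most $2^{0.47c}$ vectors have weight at most $c/10$, and each nonzero vector lies in $C$, or in $C^\perp$, with probability at most $2^{-c/2}$.

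Apply Lemma 3.2(a) with $c/2$ parity checks. We identify the fiber with $C$, and the integer kernel with $\{z\in\mathbb Z^c:z\bmod2\in C\}$.

*Lower bound.* If $x$ and $x+z$ are distinct codewords, then $z\in\{0,\pm1\}^c$ has more than $c/10$ nonzero entries, and it determines $x$ on those entries. By the dual distance, any $c/10$ coordinates of a uniform codeword are independent fair bits. So each nonzero $z$ is feasible at no more than $2^{-c/10}N$ codewords.

Take $D=c/20$ in Lemma F.1. Let $E$ be the set of codewords at which some nonzero $w$-sparse move is feasible. Then $|E|\le2^D2^{-c/10}N=2^{-D}N$. Since $m\le c+r$,
$$\tau_r(u)+1\ge\tfrac14\,2^{c/(400\log(40(c+r)/c))}.$$

*Upper bound.* Index the codewords by their coordinates in a basis $g_1,\dots,g_{c/2}$ of $C$. Each codeword $x$ has two de Bruijn successors, $x^0$ and $x^1=x^0\oplus g_1$.

Suppose that $x^1-x^0$ is always an integer combination of at most $k$ moves. Then $x^0-x$ and $x^1-x$ have coefficient vectors $\alpha^0$ and $\alpha^1$ that differ in at most $k$ places. Draw each $\alpha_i$ independently and uniformly from $\{\alpha^0_i,\alpha^1_i\}$, and accept only $\alpha^0$ and $\alpha^1$.

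Each proposal is accepted with probability at least $2^{1-k}$, and each acceptance shifts in a fair bit. Stop after $c/2$ acceptances, at which point the table is uniform. By Markov's inequality, this happens within $c2^k$ steps with probability at least $3/4$. Hence $\tau_r(u)\le c2^k$.

A lattice basis allows $k=c$, which handles $r<2c$. For $r\ge2c$, put $b=\lfloor\log(r/c)\rfloor$ and use the Four Russians device. Split the coordinates into $\lceil c/b\rceil$ blocks of size at most $b$. Add to a lattice basis the move $g_1$ and all moves $2z$, where $z$ is a nonzero binary vector supported in one block. This adds at most $c2^b\le r$ moves. Since
$$x^1-x^0=g_1-2(g_1\wedge x^0),$$
we may take $k=1+\lceil c/b\rceil$.

In the stated range, $c/\log(2+r/c)\ge\log c$ for large $c$. Both bounds therefore have the claimed order. ∎

*Proof of Theorem 5.2.* Identify tables with response vectors, and moves with their first $\nu$ coordinates. Put $D=\delta/8$. Then $2\le D\le\nu/8\le m$, because $m\ge\nu-p-1$. Take $w$ from Lemma F.1.

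Let $\mathcal E$ be the set of $y\in\{0,1\}^\nu$ such that $y+z\in\{0,1\}^\nu$ for some nonzero $w$-sparse $z\in\{0,\pm1\}^\nu$. Every such $z$ lies in $\ker X$, so its feasibility prescribes at least $\delta$ responses. Since $3/4<2^{-3/8}$,
$$\Pr(y\in\mathcal E)\le2^D(3/4)^\delta\le2^{-2D}.$$

Given its fiber $\mathcal F$, the vector $y$ is uniform. The left side thus equals the expectation of $|\mathcal E\cap\mathcal F|/|\mathcal F|$. By Markov's inequality, this ratio exceeds $2^{-D}$ with probability at most $2^{-D}$.

There are at most $(\nu+1)^{p+1}\le2^{\nu/8}$ fibers, and each response vector has probability at most $2^{-3\nu/8}$. Hence
$$\Pr(|\mathcal F|<2^D)\le2^{D-\nu/4}\le2^{-D}.$$
Outside these two events, Lemma F.1(b) applies with $E=\mathcal E\cap\mathcal F$ and gives the first claim.

Now let $X$ be random. If $z\in\{0,\pm1\}^\nu$ has $j$ nonzero entries, each coordinate of $Xz$ is a shifted binomial variable. Therefore
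$$\Pr(Xz=0)\le\Big(2^{-j}\binom j{\lfloor j/2\rfloor}\Big)^p\le(j+1)^{-p/2}.$$
The vectors with $1\le j\le\sqrt\nu$ contribute at most $(2\nu+1)^{\sqrt\nu}2^{-p/2}=o(1)$ to the union bound. Those with $\sqrt\nu<j\le\rho\nu$ contribute at most $(2e/\rho)^{\rho\nu}\nu^{-p/4}$, which is $o(1)$ for a small constant $\rho>0$.

With probability $1-o(1)$, we may thus take $\delta=\lfloor\rho\nu\rfloor$. A lattice basis has $m\le\nu$, and the second claim follows. ∎

## Appendix G. Where the bounds stop

The sampling-time bounds require independent coefficients, a policy that sees only the current table, and a walk that stays in the fiber. Theorem 4.1 shows that independence cannot be dropped. The restriction to the current table is also needed: a policy that sees the step number can propose flipping one index bit per step and accept with probability $1/2$. We do not treat full-covariance Gaussians, random choices among subproblem policies, or excursions through infeasible tables.

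The upper bounds allow unbounded coefficients and arbitrary policies. They establish sharpness for the class in Definition 2.1, and do not assert that training finds these policies.

The fiber $\mathcal F_n$ is an asymptotic example with random labels, many zero margins, and a size that is a polynomial of high degree in $n$. We make no claim about the data sets analyzed in [15], about the $\beta$-model, or about nonuniform target distributions.
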